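# The Price of Commitment in Dynamic Interday and Intraday Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clinic that gives each patient a date and a time on request must fix parts of a daily schedule before it knows how many patients that day will hold. We bound the resulting loss in the model of Zacharias, Liu, and Begen (2022), with identical patients, i.i.d. daily demand of mean $\lambda\ge4$ and finite variance, and a delay cost $c_a$ per patient per day. For every multimodular intraday cost, we construct a real-time booking policy and compare it with an optimally managed wait-list that promises neither dates nor times. As discounting vanishes, the excess cost per day is
$$O\big(c_a(1+\sigma\sqrt\ell+\sigma^2\ell/\lambda)\big).$$
Here $\sigma$ measures the lower tail of a single day's demand ($\sigma^2=\lambda$ for Poisson demand), and $\ell$ is logarithmic in the ratio of marginal intraday costs to $c_a$. With a start-up term, the guarantee holds for every discount factor. It extends to nonmultimodular costs under two regularity conditions. In the worst case, the term $\sigma^2\ell/\lambda$ is necessary for multimodular costs. The term $\sigma\sqrt\ell$ is necessary for multimodular costs under real-time booking, and for the wider class even if each day's requests are booked together. Nested templates, on which the existing heuristic rests, admit no such guarantee: in a single-provider example, every template is at least 50% above optimal in the limit of small delay costs and no discounting.

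**Keywords:** appointment scheduling • dynamic programming • performance guarantees • discrete convexity

## 1. Introduction

An appointment is a promise. It lets the patient plan, and it limits how the provider can respond to later demand. A day that is well arranged for seventeen patients is generally not part of a well-arranged day for eighteen, and the first bookings are made before the final number is known. This couples the choice of a day (*interday scheduling*) with the choice of a time (*intraday scheduling*). Gupta and Denton (2008) identified their joint treatment as an open challenge.

Truong (2015) showed that promising a *date* is free when the daily cost is convex in the number of patients. Zacharias, Liu, and Begen (2022), henceforth ZLB, formulated the problem in which a *time* is promised too. Their heuristic, sequentially refinable intraday scheduling (SRIS), fills every day along one nested sequence of schedules. Their lower bound, reoptimized intraday scheduling (ROIS), lets the clinic rearrange times at the last moment. The two were within 1% of each other in their experiments. That gap is computed instance by instance, however. It does not tell us how costly the promise of a time can be, or whether some tractable policy is always close to optimal.

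We answer both questions for identical patients and i.i.d. demand. For a multimodular cost and Poisson demand with mean $\lambda\ge4$, our policy's loss per day, as discounting vanishes, is equivalent to delaying each patient by
$$O\big(\sqrt{\ell/\lambda}+\ell/\lambda\big)\text{ days},$$
where $\ell$ is the logarithmic cost ratio in (1). Thus the loss is of the order of a safety stock against *one* day of demand, even when patients are booked weeks ahead. The intraday model affects this bound only through a logarithm. Theorem 1 gives the general discounted statement, and Theorem 2 gives lower bounds for its two main terms.

The policy fixes the size of a day when the first booking is made for it and uses the optimal static schedule of that size. Sizes are taken from a pool of those that a simulated wait-list has already used, smallest first. The clinic therefore works nearly the same collection of days as the wait-list, in a different order.

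We first review related work and state the model. We then define the policy, give its guarantee and the lower bounds, and contrast it with SRIS. All proofs are in Appendix A.

## 2. Related Literature

### 2.1. Intraday Scheduling and Templates

Kaandorp and Koole (2007), Zacharias and Yunes (2020), and ZLB use multimodularity to optimize a single day. We take such static solutions as inputs. Erdogan and Denton (2013) treat one day with an uncertain number of requests, and Hesaraki et al. (2022) book online into a fixed template. Nested solutions for all cardinalities are also the subject of incremental optimization (Bernstein et al. 2017, Bienkowski et al. 2026). There the final cardinality is exogenous. Here the scheduler controls it by directing requests to other days, and our policy exploits this difference.

### 2.2. Interday and Allocation Scheduling

Gerchak et al. (1996) and Huh et al. (2013) establish monotone optimal policies for wait-lists. Truong (2015) converts such a policy into advance dates without loss. Patrick et al. (2008) and Sauré et al. (2020) apply approximate dynamic programming to multiclass models that omit waiting within the day.

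### 2.3. Queue Control

The trade-off between convex service cost and delay is studied by Berry and Gallager (2002), Neely (2007), and Vineeth and Mukherji (2013). We borrow several ideas from queue control: tracking a simulated system (Parekh and Gallager 1993), a logarithmic buffer against emptiness (Neely 2007), and place-holder jobs (Huang and Neely 2011). Our smallest-first rule is also related to last-in, first-out service, under which a job leaves at about the queue level at which it entered (Huang et al. 2013). These models do not require a job's service date and batch to be fixed on arrival.

### 2.4. Positioning and Contribution

The closest result is ZLB's computable bound on the gap of SRIS. We give an a priori bound against the wait-list optimum, for a larger class of costs, together with lower bounds. The main new ingredients are the replay rule with its pathwise analysis (Lemma 2) and a logarithmic bound on a weighted sum of the optimal wait-list thresholds (Lemma 4).

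## 3. Dynamic Programming Framework

### 3.1. Interday and Intraday Scheduling Model

We use the infinite-horizon model of ZLB, with an initially empty book and no limit on how far ahead one may book. A daily schedule is a vector $\mathbf x\in\mathbb Z_+^n$ of patient counts by slot. Its size is $|\mathbf x|=\sum_ix_i$ and its cost is $f(\mathbf x)\in[0,\infty)$.

In period $t=1,2,\dots$, a number $d_t$ of requests arrive, where the $d_t$ are independent copies of $d$. Each request is irrevocably given a slot on some day $j\ge t$. Here *day $t$* is the workday whose schedule $\mathbf x_t$ closes at the end of period $t$. The cost of period $t$ is $f(\mathbf x_t)$, plus $c_a>0$ for every patient then booked on a day $j\ge t$.

Let $V(\mu)$ be the expected cost of policy $\mu$ with discount factor $\gamma\in(0,1)$. Let $V^*$ be its infimum over nonanticipating policies, which may observe $d_t$ before booking in period $t$. A policy is *real-time* if it books each request without knowing how many more will arrive in that period.

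Let $g(b)=\min\{f(\mathbf x):|\mathbf x|=b\}$, attained at $\mathbf r_b$, and let $\check g$ be the greatest convex minorant of $g$ on $\mathbb Z_+$. A size $b$ is *efficient* if $g(b)=\check g(b)$. Every size at which the slope of $\check g$ changes is efficient, since otherwise $\check g$ could be raised there.

### 3.2. Assumptions

**(A1)** Demand has mean $\lambda$, and $\mathbb E e^{-\eta(d-\lambda)}\le e^{\eta^2\sigma^2/2}$ for all $\eta\ge0$.

**(A2)** For some $\omega\in[1,\lambda/4]$, every closed interval of length $\omega$ in $[0,2\lambda]$ contains an efficient size.

**(A3)** For some $\Delta\ge0$, we have $f(\mathbf x)\le f(\mathbf r_b)+\Delta(b-|\mathbf x|)$ for all $b$ and all $\mathbf 0\le\mathbf x\le\mathbf r_b$.

Assumption (A1) holds with $\sigma^2=\lambda$ for Poisson demand and with $\sigma^2=\mathbb Ed^2$ for any demand of finite variance. It implies $\operatorname{Var}d\le\sigma^2$. Assumption (A3) says that an unfilled position costs at most $\Delta$.

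Every multimodular $f$ satisfies (A2) and (A3) when $\lambda\ge4$. Its function $g$ is convex (ZLB, lemma 3), so $\omega=1$ works. Its increments $f(\mathbf x+\mathbf e_i)-f(\mathbf x)$ are nondecreasing in $\mathbf x$ (Zacharias and Yunes 2020), so $\Delta=\max_i(f(\mathbf 0)-f(\mathbf e_i))^+$ works. Models with several providers or unpunctual patients are also covered whenever they satisfy these two conditions.

Let $\Theta=(\check g(k+1)-\check g(k))^+$ at $k=\lfloor3\lambda/2\rfloor$, and define
$$\ell=\ln\Big(e+\frac{\Delta+\Theta}{c_a}\Big),\qquad \rho=\frac{\gamma c_a}{1-\gamma},\qquad \Gamma=\frac{c_a}{1-\gamma}+\Delta. \tag{1}$$

### 3.3. Allocation Scheduling Model

Our benchmark keeps a wait-list. With $z_t$ patients on the list, it selects $b_t\le z_t$ of them for day $t$ and pays $c_az_t+\check g(b_t)$. Let $V^w$ be its optimal cost. Because $\check g(|\mathbf x|)\le f(\mathbf x)$, we have $V^w\le V^*$. For multimodular $f$, $V^w$ is the value of ROIS (Truong 2015; ZLB, theorem 4).

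Summing delay costs patient by patient gives
$$V(\mu)=\frac{c_a\lambda}{(1-\gamma)^2}+\mathbb E\sum_{t\ge1}\gamma^{t-1}\big[f(\mathbf x_t)-\rho|\mathbf x_t|\big]. \tag{2}$$
We call the second term the *net cost*. Put $G(b)=\check g(b)-\rho b$. The optimal net cost of the wait-list is $\mathbb EU(d)$, where
$$U(z)=\min_{0\le b\le z}\big\{G(b)+\gamma\,\mathbb EU(z-b+d)\big\}. \tag{3}$$
The function $U$ is convex, as it differs by an affine function from the value function in ZLB (lemma 1). It is nonincreasing, as a longer list only relaxes the constraints.

For $k\ge0$ and $y,z\ge1$, define
$$\theta_k=G(k)-G(k+1),\qquad\psi(z)=U(z-1)-U(z),\qquad\chi(y)=\gamma\,\mathbb E\psi(y+d).$$
All three are nonincreasing. By (A3), $f(\mathbf 0)-\Delta b$ is a minorant of $g$. Hence size $0$ is efficient and $\theta_0\le\rho+\Delta$. Also, $\theta_k\ge\rho-\Theta$ for $k\le3\lambda/2$. Set
$$q_k=\#\{y\ge1:\chi(y)>\theta_k\},\qquad\pi(z)=\#\{k\ge0:k+q_k<z\}.$$
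The thresholds $q_k\in\mathbb Z_+\cup\{\infty\}$ are nondecreasing. The next lemma restates the known monotone structure in the form we need.

**Lemma 1.**

*(i) The rule $\pi$ attains the minimum in (3), and both $\pi(z)$ and $z-\pi(z)$ are nondecreasing.*

*(ii) If $q_k<\infty$, then $\pi(k+q_k)=k$ and $\psi(k+q_k+1)=\theta_k$.*

*(iii) If $\pi(z)<z$, then $\psi(z)\le\gamma\,\mathbb E\psi(z-\pi(z)+d)$.*

*(iv) We have $0\le\psi\le\rho+\Delta$, and $q_k<\infty$ whenever $\theta_k>0$.*

## 4. The Replay Policy

Increase $\sigma$ if necessary so that $\sigma\sqrt\ell\ge\omega$. This changes the bound in Theorem 1 by at most an absolute factor. Put
$$S=\sigma\sqrt\ell+\frac{\sigma^2\ell}{\lambda},\qquad\delta=\min\Big\{\sigma\sqrt\ell,\frac\lambda4\Big\},\qquad K=\Big\lceil\frac{\sigma^2\ell}{2\delta}\Big\rceil.$$
Then $\delta\ge\omega$, and each of $\sigma$, $\delta$, $\sigma^2\ell/\delta$, and $K$ is at most $4S$.

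Let $b^-$ be the largest efficient size that is at most $\lambda-\delta$. If $\theta_{b^-}\le c_a$, larger days bring almost no discounted benefit. In this *degenerate case*, the policy uses a constant day size, specified in the proof of Theorem 1. The rest of this section and Lemmas 2–4 concern the case $\theta_{b^-}>c_a$.

Let $b^+$ be the smallest integer $k>b^-$ such that either $\theta_k\le c_a$, or $k$ is efficient and $k\ge\lambda+\delta$. Write $I=\{b^-,\dots,b^+-1\}$. Then $b^+$ is efficient, and
$$\tfrac\lambda2\le\lambda-2\delta\le b^-<b^+\le\lambda+2\delta\le\tfrac{3\lambda}2,\qquad c_a<\theta_k\le\Gamma\quad(k\in I). \tag{4}$$
For $k\in I$, let $h_k=q_k+K$, which is finite by Lemma 1.

### 4.1. The Shadow List

The clinic simulates a wait-list on the observed demand. This list uses the clipped rule
$$\tilde\pi(z)=b^-+\#\{k\in I:k+q_k<z\},\qquad z\in\mathbb Z,$$
with an extra reserve of $K$. When it runs short, it adds fictitious patients, called *blanks*. Starting from $y_0=0$, let
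$$\beta_t=(b^--y_{t-1}-d_t)^+,\quad z_t=y_{t-1}+d_t+\beta_t,\quad b_t=\tilde\pi(z_t-K),\quad y_t=z_t-b_t.$$
Here $y_t\ge0$, and $b_t>k$ implies $y_t\ge h_k$ for $k\in I$.

We next round $b_t$ to an efficient size $\hat b_t$. This step does nothing if $g$ is convex. Keep a counter, initially zero, for each pair $i<j$ of consecutive efficient sizes in $[b^-,b^+]$. If $b_t$ is efficient, put $\hat b_t=b_t$. Otherwise $i<b_t<j$ for one such pair, and we add $b_t-i$ to its counter. If the counter is then at least $j-i$, subtract $j-i$ from it and put $\hat b_t=j$. If not, put $\hat b_t=i$.

The counters sum to $R_t=\sum_{s\le t}(b_s-\hat b_s)\in[0,b^+-b^-]$. The rounded list has length $\hat z_t=z_t+R_{t-1}$ before service and $\hat y_t=\hat z_t-\hat b_t=y_t+R_t$ after service.

### 4.2. Opening Days

The clinic keeps a pool of *tokens*, each labeled with a size. To initialize it, go through $k\in I$ in increasing order. Add the fewest tokens of size $k$ that bring the total size $F_k$ of all tokens added so far to at least $h_k+3b^+$. Then
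$$h_k+3b^+\le F_k\le h_k+4b^+. \tag{5}$$
Finally, add an unlimited supply of tokens of size $b^+$.

**Algorithm 1** (REPLAY, period $t$)

1. Process the $d_t$ requests as they arrive, and then the $\beta_t$ blanks. For each of them:
   - If no opened day has a vacancy, remove a **smallest** token from the pool. Open the earliest unopened day $j$ with the positions of $\mathbf r_{a_j}$, where $a_j$ is the size of that token.
   - Assign the request or blank to any vacant position of the last opened day.
2. Deposit one token of size $\hat b_t$ in the pool.

A position assigned to a blank stays empty. The policy is real-time. It needs only the static optima and the one-dimensional program (3), which are also the inputs to ROIS.

Let $N_t$ be the number of days opened by the end of period $t$, and define
$$D_k(t)=\#\{s\le t:\hat b_s>k\}-\#\{j\le t:a_j>k\}.$$

**Lemma 2.** *The following hold for every demand sequence and every $t$.*

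*(i) All sizes $a_j$ are efficient, $t\le N_t\le t+14+\hat z_t/b^-$, and day $t$ has no vacancy at the end of period $t$. In particular, REPLAY never books into a closed day.*

*(ii) For every $k\in I$,*
$$D_k(t)\le12+\min\Big\{\frac{h_k}{b^-},\ \#\{s\le t:N_s>t,\ \hat b_s>k\}\Big\}.$$

Part (ii) compares the distributions of actual and shadow day sizes. This is why the analysis needs no relationship between the schedules $\mathbf r_b$ of different sizes.

## 5. Performance Guarantee

Throughout, $O(\cdot)$ hides only absolute constants. First, the changes made in Section 4.1 are inexpensive.

**Lemma 3.** $\ \mathbb E\sum_{t\ge1}\gamma^{t-1}\big[G(\hat b_t)+(\rho+\Delta)\beta_t\big]\le\mathbb EU(d)+O(\Gamma S)$.

Second, we must control the thresholds in Lemma 2(ii) for sizes below the mean demand. The next lemma does so by using the optimality of $\pi$. Let $\alpha_k=\min\{1,(\lambda-k)^+\}$.

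**Lemma 4.** $\ \sum_{k\in I}\alpha_kq_k\le16\sigma^2\ell$.

The sum measures the total upward drift that keeps the optimal list from emptying. If it were much larger, the list would empty too rarely to justify holding patients back.

**Theorem 1.** *There is an absolute constant $C$ such that, under (A1)–(A3), for every $c_a>0$ and $\gamma\in(0,1)$,*
$$V^w\le V^*\le V(\mathrm{REPLAY})\le V^w+C\Big(\frac{c_a}{1-\gamma}+\Delta\Big)\Big(\omega+\sigma\sqrt\ell+\frac{\sigma^2\ell}{\lambda}\Big).$$

The part of the bound proportional to $\Delta$ is not multiplied by $1/(1-\gamma)$, so it acts as a start-up cost. Since $V^*\ge c_a\lambda/(1-\gamma)$, we also obtain a relative guarantee.

**Corollary 1.** *For every multimodular $f$ and Poisson demand with $\lambda\ge4$,*
$$\frac{V(\mathrm{REPLAY})}{V^*}\le1+O\bigg(\Big(1+\frac{(1-\gamma)\Delta}{c_a}\Big)\Big(\sqrt{\frac\ell\lambda}+\frac\ell\lambda\Big)\bigg).$$

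## 6. Lower Bounds and Contrast with SRIS

Define the daily *price of commitment* as
$$P=\liminf_{\gamma\uparrow1}(1-\gamma)(V^*-V^w).$$
Define $P^{rt}$ in the same way, with $V^*$ replaced by the infimum over real-time policies. Theorem 1 gives $P\le P^{rt}\le Cc_a(\omega+\sigma\sqrt\ell+\sigma^2\ell/\lambda)$.

**Theorem 2.** *There are absolute constants $c>0$ and $\ell_0$ with the following property. For every $c_a>0$ and $\ell\ge\ell_0$, each of the following instances exists, satisfies (A1)–(A3) with $\omega=1$, and has this value of $\ell$.*

*(i) For each integer $m\ge3$: a multimodular instance with $\sigma=m$, $\lambda=1.8m$, and $P\ge c\,c_a\sigma^2\ell/\lambda$.*

*(ii) For Poisson demand with $\lambda\ge40\ell$ a multiple of three: a multimodular instance with $P^{rt}\ge c\,c_a\sqrt{\lambda\ell}$.*

*(iii) For the same Poisson demand: an instance with convex $g$, not necessarily multimodular, with $P\ge c\,c_a\sqrt{\lambda\ell}$.*

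In each case the lower bound matches Theorem 1 up to a constant factor.

A *template policy* is one whose final daily schedules all belong to a fixed chain $\mathbf s_0\le\mathbf s_1\le\cdots$ with $|\mathbf s_j|=j$. SRIS is such a policy. For fixed $f$ and demand, the daily loss of REPLAY vanishes as $c_a\downarrow0$. Templates can fail to have this property, even for the queueing costs in ZLB's Appendix B.

**Proposition 1.** *Consider one provider, eight slots of unit length, deterministic service time $3/2$, and no no-shows or walk-ins. Let $f$ be total waiting time plus overtime, and let demand be Poisson with mean $9/2$. Whenever $\rho\ge3/2$, every template policy $\mu$ has $(1-\gamma)V(\mu)\ge3/4$. In contrast,*
$$\limsup_{c_a\downarrow0}\ \limsup_{\gamma\uparrow1}\ (1-\gamma)V(\mathrm{REPLAY})\le\tfrac12.$$

## 7. Conclusion

Under (A1)–(A3), the joint problem reduces to static intraday optimization and a one-dimensional wait-list problem, with a daily loss of the order of one day's safety stock and a start-up cost. The daily schedules need not be nested. The freedom to choose each patient's day largely replaces the freedom to revise their times.

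The constant in Theorem 1 is large and has not been optimized. The theorem therefore does not improve on ZLB's 1% certificates for their small instances, and we report no experiments. We do not know whether the term $\sigma\sqrt\ell$ is necessary for multimodular costs when each period's requests are booked together. Heterogeneous patients, preferences, and cancellations are outside our model.

## Appendix A. Proofs

Write $\xi=d-\lambda$, $\xi_t=d_t-\lambda$, and $\langle X_t\rangle=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb EX_t$. We repeatedly use summation by parts in the form
$$\mathbb E\sum_{t\ge1}\gamma^{t-1}X_t=\Big\langle\sum_{s\le t}X_s\Big\rangle. \tag{6}$$
In particular, the discounted average number of patients served per day is at most $\lambda$ under any policy.

We also use the bound of Kingman (1962). If a random walk from zero has increments with mean $-a<0$ and variance at most $\sigma^2$, then its supremum has mean at most $\sigma^2/(2a)$. The same bound holds at every time for the walk reflected at zero.

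**Proof of Lemma 1.** The numbers $k+q_k$ are strictly increasing while finite. Hence $\pi(z)>k$ exactly when $z>k+q_k$, and $\pi$ has increments in $\{0,1\}$.

Let $b=\pi(z)$ and $y=z-b$. If $b\ge1$, then $y\ge q_{b-1}$, so lowering $b$ by one changes the objective in (3) by $\theta_{b-1}-\chi(y+1)\ge0$. If $y\ge1$, then $y\le q_b$, so raising $b$ by one changes it by $\chi(y)-\theta_b>0$. Convexity gives (i).

At $z=k+q_k$ and $z=k+q_k+1$, the rule serves $k$ and $k+1$ patients, respectively, and leaves the same remainder. This gives (ii). Using the action $\pi(z)$ in state $z-1$ gives (iii).

If $\pi(1)=1$, then $\psi(1)=\theta_0$. Otherwise (iii) gives $\psi(1)\le\gamma\psi(1)$, so $\psi(1)=0$. Thus $0\le\psi\le\rho+\Delta$. Finally, suppose $q_k=\infty$. Then $\pi\le k$, and (iii) gives $\psi(z)\le\gamma\psi(z-k)$ for $z>k$. So $\psi$ and $\chi$ tend to zero, which forces $\theta_k\le0$. □

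**Proof of Lemma 2.** *Step 1: Two properties of the shadow list.* For $k\in I$,
$$\hat b_t>k\ \Longrightarrow\ \hat y_t\ge h_k,\qquad\qquad\hat b_t\le k\ \Longrightarrow\ \hat z_t\le h_k+2b^+. \tag{7}$$
To see this, take consecutive efficient sizes with $i\le k<j$. The function $G$ is affine on $[i,j]$, so $h_i=h_k=h_{j-1}$. If $\hat b_t>k$, then $b_t>i$ and $\hat y_t\ge y_t\ge h_i$. If $\hat b_t\le k$, then $b_t\le j-1$, so $z_t\le j-1+h_{j-1}$, while $R_{t-1}\le b^+$.

An initial token of size $k\in I$ is added only if $k=b^-$ or $h_k>h_{k-1}$. In the latter case $\theta_k<\theta_{k-1}$. Thus all tokens have efficient sizes.

*Step 2: An invariant.* At any moment, let $m_i$ be the number of tokens of size $i$ drawn so far, minus the number deposited in step 2 of the algorithm. Put
$$p=\sum_iim_i,\qquad\nu_k=\sum_{i>k}im_i.$$
Just before the deposit of period $t$, we have $p=\hat z_t+v$, where $v\in[0,b^+)$ is the number of vacancies. Just after it, $p=\hat y_t+v$.

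For $k\in I$, the tokens of size at most $k$ in the pool have total size $M_k=F_k-p+\nu_k\ge0$. We claim that at all times
$$\nu_k\ge h_k-F_k,\qquad\text{and}\qquad M_k>0\ \Longrightarrow\ \nu_k\le0.$$
Initially $\nu_k=0$, so both statements hold. Each of the four possible events preserves them.

- *A token of size at most $k$ is drawn.* Then $\nu_k$ is unchanged, and $M_k$ was positive.
- *A larger token is drawn.* Then $\nu_k$ increases. By the smallest-first rule, $M_k=0$ both before and after.
- *A token of size at most $k$ is deposited.* Then $\nu_k$ is unchanged. If $M_k$ was zero, then $\nu_k=\hat z_t+v-F_k\le0$ by (5) and (7).
- *A larger token is deposited.* Then $\nu_k$ decreases and $M_k$ is unchanged. Afterward, $\nu_k\ge p-F_k\ge\hat y_t-F_k\ge h_k-F_k$ by (7).

The claim and (5) imply
$$\nu_k\ge-4b^+,\qquad\nu_k^+=(p-F_k)^+\qquad(k\in I). \tag{8}$$
In particular, $\nu_k^+$ is nonincreasing in $k$. Since $m_i=(\nu_{i-1}-\nu_i)/i$, with $\nu_{b^--1}=p$ and $\nu_{b^+}=0$, we have
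$$\sum_{i>k}m_i=\frac{\nu_k}{k+1}-\sum_{j=k+1}^{b^+-1}\frac{\nu_j}{j(j+1)}\qquad(b^--1\le k<b^+). \tag{9}$$

*Step 3: Part (i).* Just before the deposit of period $t$, we have $\sum_im_i=N_t-t+1$ and $p\ge b^-+v$. By (8), $-4b^+\le\nu_j\le p-b^-$ for $j\in I$. Applying (9) with $k=b^--1$ and using $b^+\le3b^-$ gives
$$1+\frac{v}{b^+}\le1+\frac{p-b^-}{b^+}\le N_t-t+1\le\frac{p+4b^+}{b^-}\le\frac{\hat z_t}{b^-}+15.$$
Thus $N_t\ge t$, and $N_t=t$ forces $v=0$. If $N_t>t$, then day $t$ was filled before day $t+1$ was opened.

*Step 4: Part (ii).* We can also write $D_k(t)=\#\{j\le t:a_j\le k\}-\#\{s\le t:\hat b_s\le k\}$. Because $N_t\ge t$, this is at most the initial number of tokens of size at most $k$. That number is at most $F_k/b^-\le h_k/b^-+12$.

For the other bound, (8) and (9) show that at all times
$$\sum_{i>k}m_i\ge\frac{\nu_k-\nu_k^+}{k+1}\ge-12.$$
Let $\tau\le t$ be the last period with $N_\tau\le t$, where $N_0=0$. Applying the last display at the end of period $\tau$ gives
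$$\#\{j\le t:a_j>k\}\ge\#\{s\le\tau:\hat b_s>k\}-12.$$
Every $s$ with $\tau<s\le t$ has $N_s>t$, and the bound follows. □

**Proof of Lemma 3.** *Step 1: A Bellman inequality.* Put $z^-=b^-+q_{b^-}$ and $z^+=b^++q_{b^+}$. If $z^+=\infty$, omit everything below that refers to it.

Define $\bar U$ on $\mathbb Z$ to equal $U$ on $[z^-,z^+]$ and to continue affinely, with slope $-\theta_{b^-}$ on the left and $-\theta_{b^+}$ on the right. By Lemma 1(ii), these are supporting lines of $U$, and $\theta_{b^+}\ge0$. Hence $\bar U$ is convex and $\bar U\le U$ on $\mathbb Z_+$. We claim that for all $z\in\mathbb Z$,
$$G(\tilde\pi(z))+\gamma\,\mathbb E\bar U(z-\tilde\pi(z)+d)-\bar U(z)\le(1-\gamma)\theta_{b^+}(z-z^+)^+. \tag{10}$$

On $[z^-,z^+]$ we have $\tilde\pi=\pi$, so (10) follows from (3). Moving from $z^-$ to $z^--j$ leaves the action unchanged, raises $\bar U(z)$ by $j\theta_{b^-}$, and raises the expectation by at most $j\theta_{b^-}$. Moving from $z^+$ to $z^++j$ leaves the action unchanged, lowers $\bar U(z)$ by $j\theta_{b^+}$, and lowers the expectation by at least $j\theta_{b^+}$. This proves (10).

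Blanks occur only when $z_t=b^-$, so
$$\bar U(y_{t-1}+d_t-K)=\bar U(z_t-K)+\theta_{b^-}\beta_t.$$
Apply (10) at $z_t-K$ and telescope. The terminal term vanishes because $\bar U$ is Lipschitz. With $o_t=(z_t-K-z^+)^+$, we obtain
$$\mathbb E\sum_t\gamma^{t-1}\big[G(b_t)+\theta_{b^-}\beta_t\big]\le\mathbb E\bar U(d-K)+\theta_{b^+}\langle o_t\rangle\le\mathbb EU(d)+\Gamma K+\theta_{b^+}\langle o_t\rangle. \tag{11}$$

*Step 2: Overflow.* Since $z-\tilde\pi(z)$ is nondecreasing, $y_t\le K+z^+-b^++o_t$. Therefore $o_{t+1}\le(o_t+d_{t+1}-b^+)^+$, with $o_0=0$.

If $b^+\ge\lambda+\delta$, Kingman's bound gives $\mathbb Eo_t\le\sigma^2/(2\delta)$. Otherwise $\theta_{b^+}\le c_a$ and $\mathbb Eo_t\le t(\sigma+2\delta)$, so that $\langle o_t\rangle\le(\sigma+2\delta)/(1-\gamma)$. In both cases $\theta_{b^+}\langle o_t\rangle=O(\Gamma S)$.

*Step 3: Blanks.* Let $\eta=2\delta/\sigma^2$ and $w_t=y_{t-1}+d_t-b^-$. We have $y_t\ge\min\{K,w_t^+\}$ and $\beta_t=(-w_t)^+$, so
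$$e^{-\eta y_t}+\eta\beta_t\le e^{-\eta w_t}+e^{-\eta K}.$$
By (A1), $\mathbb Ee^{-\eta(d-b^-)}\le1$. Taking expectations and summing gives
$$\eta\sum_{s\le t}\mathbb E\beta_s\le1+te^{-\eta K}. \tag{12}$$
The cost per blank not yet counted in (11) is $\rho+\Delta-\theta_{b^-}\le\min\{\Gamma,c_ae^\ell\}$. Since $\eta K\ge\ell$, (6) and (12) bound its discounted total by
$$\eta^{-1}\Big(\Gamma+\frac{c_a}{1-\gamma}\Big)=O(\Gamma S).$$

*Step 4: Rounding.* The sum $\sum_{s\le t}[G(\hat b_s)-G(b_s)]$ is the sum of the counters, each multiplied by the value of $\theta_k$ on its interval. It is therefore at most $\Gamma R_t\le4\delta\Gamma$. By (6), the discounted sum obeys the same bound. □

**Proof of Lemma 4.** Let $k^*$ be the largest $k\in I$ with $k<\lambda$. We may assume $q_{k^*}\ge1$, since otherwise the sum is zero. Put $z^*=k^*+q_{k^*}$, and let $\zeta<z^*$ be the largest $z$ with $\pi(z)=z$. Lemma 1(i) and (ii) give $q_k\le(k+q_k-\zeta)^+$.

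*Step 1: A consequence of optimality.* Let $\psi^*=\psi(z^*)$. By Lemma 1(ii), $\psi^*\ge\theta_{k^*}\ge\max\{c_a,\rho-\Theta\}$. Hence, by Lemma 1(iv),
$$\phi(z)=\frac{(\psi(z)-\psi^*)^+}{c_ae^\ell}\in[0,1]\qquad(z\ge1),$$
and $\phi(z)=0$ for $z\ge z^*$. Moreover,
$$(\gamma^{-1}-1)\psi^*=\frac{c_a\psi^*}{\rho}\ge\frac{c_a\psi^*}{\psi^*+\Theta}\ge c_ae^{-\ell}.$$
Lemma 1(iii) now yields
$$\mathbb E\phi(z-\pi(z)+d)\ge\phi(z)+e^{-2\ell}\qquad(\zeta<z\le z^*). \tag{13}$$

*Step 2: A comparison function.* We adapt the scale function of a one-dimensional diffusion. For real $w$, let
$$\kappa(w)=\sum_{k\in I}\alpha_k\mathbf 1\{w\le k+q_k\}.$$
This function is nonincreasing, is at most $2\delta$, and vanishes above $z^*$. For integers $0\le z\le z^*$, it satisfies $0<\kappa(z)\le\lambda-\pi(z)$. Set $r=5\sigma\sqrt\ell$ and
$$A(y)=\int_\zeta^{\max\{y,\zeta\}}\kappa(w+r)\,dw,\qquad Q(y)=\int_y^{z^*}e^{-A(w)/\sigma^2}\,dw.$$
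Then
$$A(z^*)=\sum_{k\in I}\alpha_k(k+q_k-\zeta-r)^+\ge\sum_{k\in I}\alpha_kq_k-10\sigma^2\ell.$$
It suffices to show that $A(z^*)\le6\sigma^2\ell$. Suppose instead that $\varepsilon=e^{-A(z^*)/\sigma^2}<e^{-6\ell}$.

The function $Q$ is decreasing and 1-Lipschitz, and $Q^+(y)=Q(y)+\varepsilon(y-z^*)^+$. Because $A'\le2\delta$,
$$Q(\zeta)\ge\frac{\sigma^2(1-\varepsilon)}{2\delta}\ge\frac{\sigma^2}{4\delta}.$$
Thus $\phi-(4\delta/\sigma^2)Q^+$ is nonpositive at positive integers up to $\zeta$ and is zero from $z^*$ onward. It therefore attains its maximum over the positive integers at some $z\in(\zeta,z^*]$.

Write $a=\kappa(z)$ and $X=a+\xi$. Since $z-\pi(z)+d\ge z+X$, maximality and (13) give
$$e^{-2\ell}\le\frac{4\delta}{\sigma^2}\big(\mathbb EQ^+(z+X)-Q(z)\big). \tag{14}$$

*Step 3: A contradiction.* On $[z-r,\infty)$ we have $A'\le a$. Hence, for every real $x$,
$$Q(z+x)-Q(z)\le e^{-A(z)/\sigma^2}\,\frac{\sigma^2}{a}\big(e^{-ax/\sigma^2}-1\big)+|x|\,\mathbf 1\{x<-r\}.$$
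For $x\ge-r$ this follows by integration. For $x<-r$ it follows from the Lipschitz property.

Put $x=X$. By (A1), the first term has nonpositive mean. By the Cauchy–Schwarz and Chernoff inequalities, the second has mean at most $\sigma e^{-r^2/(4\sigma^2)}\le\sigma e^{-6\ell}$. Replacing $Q(z+X)$ by $Q^+(z+X)$ adds at most $\varepsilon\,\mathbb EX^+\le(2\delta+\sigma)e^{-6\ell}$ to the mean.

Since $\delta\le\sigma\sqrt\ell$, (14) gives $e^{-2\ell}\le16\ell e^{-6\ell}$. This is false for $\ell\ge1$. □

**Proof of Theorem 1.** By (2), it suffices to bound the net cost of REPLAY by $\mathbb EU(d)+O(\Gamma S)$.

*The degenerate case.* Suppose $\theta_{b^-}\le c_a$. Let $b^\circ$ be the smallest minimizer of $G$ on $\{0,\dots,b^-\}$. It is efficient, since it is $0$, $b^-$, or a point where the slope changes. Interpolating $G$ linearly, Jensen's inequality gives
$$(1-\gamma)\mathbb EU(d)\ge\min_{0\le b\le\lambda}G(b)\ge G(b^\circ)-2\delta c_a.$$

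If $b^\circ\ge1$, give every day the positions of $\mathbf r_{b^\circ}$, and book each request into the earliest day that is not closed and has a vacancy. The total number of positions ever left empty is $\sup_{t\ge0}\sum_{s\le t}(b^\circ-d_s)$, which has mean at most $\sigma^2/(2\delta)$. By (A3), the net cost is at most $G(b^\circ)/(1-\gamma)+\Gamma\sigma^2/(2\delta)$.

If $b^\circ=0$, choose an integer $T\ge0$ with $\gamma^T|\theta_0|\le c_a$. When the $i$th request overall arrives, in period $t$ say, book it alone on day $t+T+i$ according to $\mathbf r_1$. The net cost is at most $(G(0)+c_a)/(1-\gamma)$. Both bounds suffice.

*The main case.* By Lemma 2(i), day $t$ uses the schedule $\mathbf r_{a_t}$ with its blanks removed, and $a_t$ is efficient. A blank created in period $t$ lies on a day $j\ge t$. By (A3), the net cost is at most
$$\mathbb E\sum_t\gamma^{t-1}\big[G(a_t)+(\rho+\Delta)\beta_t\big].$$
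In view of Lemma 3, it remains to bound
$$\mathbb E\sum_t\gamma^{t-1}\big[G(a_t)-G(\hat b_t)\big]=\sum_{k\in I}\theta_k\langle D_k(t)\rangle. \tag{15}$$
This identity follows from (6) and from $G(b)=G(b^-)-\sum_{k\in I}\theta_k\mathbf 1\{b>k\}$ for $b\in[b^-,b^+]$.

Let $B=\sum_{k\in I}\alpha_kh_k$. By Lemma 4, $B\le16\sigma^2\ell+2\delta K=O(\lambda S)$. Average the two bounds in Lemma 2(ii) with weights $\alpha_k$ and $1-\alpha_k$. Note that
$$\sum_{k\in I}(1-\alpha_k)\mathbf 1\{\hat b_s>k\}=(\hat b_s-\lambda)^+,$$
and that period $s$ is counted in the second bound only for $s\le t<N_s$. So (15) is at most
$$\Gamma\Big[48\delta+\frac B{b^-}+\big\langle(\hat b_t-\lambda)^+(N_t-t)\big\rangle\Big].$$
We have $N_t-t\le17+\hat y_t/b^-$, $(\hat b_t-\lambda)^+\le2\delta$, and $b^-\ge\lambda/2$. The theorem therefore follows once we show
$$\big\langle\hat y_t(\hat b_t-\lambda)^+\big\rangle=O(\lambda S). \tag{16}$$

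This is trivial if $b^+\le\lambda$, so assume $b^+>\lambda$. Then $(\lambda-\hat b_t)^+=\sum_{k\in I}\alpha_k\mathbf 1\{\hat b_t\le k\}$, and (7) gives
$$\hat y_t(\lambda-\hat b_t)^+\le B+4\delta b^+=O(\lambda S). \tag{17}$$
Next, $\hat y_t+\hat b_t-\lambda=\hat z_t-\lambda$. This equals $\hat y_{t-1}+\xi_t$ if $\beta_t=0$, and it lies in $[-2\delta,2\delta]$ if $\beta_t>0$. Squaring and taking expectations,
$$\mathbb E\hat y_t^2+2\,\mathbb E\big[\hat y_t(\hat b_t-\lambda)\big]\le\mathbb E\hat y_{t-1}^2+\sigma^2+4\delta^2.$$
Because $\langle\hat y_{t-1}^2\rangle=\gamma\langle\hat y_t^2\rangle<\infty$, we get $\langle\hat y_t(\hat b_t-\lambda)\rangle\le\sigma^2/2+2\delta^2=O(\lambda S)$. Adding (17) proves (16). □

**Proof of Theorem 2.** Throughout, $\ell_0$ is a sufficiently large absolute constant. For (i) and (ii), take $m$ blocks of three consecutive slots and let
$$f(\mathbf x)=H\sum_{i=1}^m\big(|x_{3i-2}+x_{3i-1}-1|+|x_{3i-1}+x_{3i}-1|\big),\qquad H=\frac{c_a(e^\ell-e)}3.$$
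This is a sum of convex functions of sums of consecutive coordinates, so it is multimodular. A block has zero cost exactly at $(0,1,0)$ and $(1,0,1)$, and
$$g(b)=2H(m-b)^++H(b-2m)^+.$$
In both parts $\Delta=2H$ and $\Theta=H$, so (1) gives the prescribed $\ell$. By the triangle inequality,
$$\mathbf x\le\mathbf x'\ \Longrightarrow\ f(\mathbf x)+f(\mathbf x')\ge H(|\mathbf x'|-|\mathbf x|). \tag{18}$$

*Part (i).* Let $d=2m$ with probability $0.9$ and $d=0$ otherwise. Hoeffding's lemma gives (A1) with $\sigma=m$.

Put $J=\lceil\ell/2\rceil$. Consider the wait-list policy that serves $m$ patients whenever the list is nonempty, except that it serves $2m$ when needed to keep the remainder at most $mJ$. The remainder divided by $m$ is a birth–death chain on $\{0,\dots,J\}$. Its stationary mass at zero is at most $9^{-J}\le e^{-\ell}$. Hence
$$\limsup_{\gamma\uparrow1}(1-\gamma)V^w\le c_a(\lambda+mJ)+2Hme^{-\ell}\le c_am(\ell/2+4).$$

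Now take any booking policy, and put $T=\lfloor0.4\ell\rfloor$. Call a patient on day $j$ *late* if the booking was made after period $j-T$. Let $\mathbf x$ be the schedule of day $j$ at the end of period $j-T$, with $\mathbf x=\mathbf 0$ if $j\le T$. With probability at least $10^{-T}$, independently of $\mathbf x$, no further request arrives before day $j$ closes. Thus $\mathbb Ef(\mathbf x_j)\ge10^{-T}\mathbb Ef(\mathbf x)$. By (18),
$$\mathbb Ef(\mathbf x_j)\ge\frac{H}{2\cdot10^T}\,\mathbb E\big[|\mathbf x_j|-|\mathbf x|\big]\ge c_aT\,\mathbb E[\text{number of late patients on day }j].$$

So each late patient can be charged $c_aT$ of intraday cost. Every other patient incurs at least $c_aT$ of delay cost. In both cases the charge falls within $T$ periods of the request, so $(1-\gamma)V^*\ge\gamma^Tc_aT\lambda$. Therefore $P\ge c_am(0.22\ell-6)$, which proves (i).

*A Poisson estimate.* For (ii) and (iii), put $u=\sqrt{\lambda\ell}/10$. Stirling's formula gives $\mathbb P(d=j)\ge e^{-(\lambda-j)^2/\lambda}/(e\sqrt\lambda)$ for $1\le j\le\lambda$. The interval $[\lambda-5u,\lambda-4u]$ contains at least $e\sqrt\lambda$ integers, so
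$$\mathbb P(d\le\lambda-4u)\ge e^{-\ell/4}. \tag{19}$$
Also, $\mathbb P(d\ge\lambda)\ge1/2$, because an integer mean is a median of the Poisson distribution.

*Part (ii).* Take $m=2\lambda/3$. A wait-list that serves everyone at once costs $c_a\lambda+\mathbb Eg(d)$ per day. Bernstein's inequality gives $\mathbb P(|\xi|>\lambda/3)\le2e^{-\lambda/20}$. By Cauchy–Schwarz,
$$\mathbb Eg(d)\le3H\sqrt\lambda\,e^{-\lambda/40}\le c_a\sqrt\lambda.$$

Fix a real-time policy. Condition on the history before period $t$ and on any randomization. Let $\mathbf x(j)$ be the schedule of day $t$ after $j$ requests of this period. Let $C_t(j)$ be $f(\mathbf x(j))$ plus $\gamma c_a$ for each of those requests booked on a later day. The policy's cost satisfies $(1-\gamma)V\ge c_a\lambda+\langle C_t(d_t)\rangle$.

If $j\le\lambda-4u$ and $j'\ge\lambda$, then $\mathbf x(j)\le\mathbf x(j')$. By (18) and $H\ge c_a$,
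$$4u\le j'-j\le\frac{C_t(j)}H+\frac{C_t(j')}{\gamma c_a}.$$
So either $C_t(j)\ge2uH$ for all $j\le\lambda-4u$, or $C_t(j')\ge2u\gamma c_a$ for all $j'\ge\lambda$. In both cases the Poisson estimates give $\mathbb EC_t(d_t)\ge u\gamma c_a$. Hence $P^{rt}\ge c_a(u-\sqrt\lambda)$.

*Part (iii).* Take $n=\lceil\lambda+\sqrt\lambda\rceil$ slots and $H=c_a(e^\ell-e)/2$. Put $f(\mathbf 0)=0$ and $f(j\mathbf e_i)=H|i-j|$ for $j\ge1$. Put $f(\mathbf x)=H(|\mathbf x|+\lambda)$ if two or more slots are occupied. Then $g(b)=H(b-n)^+$ and $\Delta=\Theta=H$. Serving $\min\{z,n\}$ patients and applying Kingman's bound gives $(1-\gamma)V^w\le c_a(\lambda+\sqrt\lambda/2)$.

Fix any booking policy. Let $L_t=f(\mathbf x_t)/H$. Let $Y_t$ be the number of patients booked beyond day $t$ at the end of period $t$, truncated at $2u$. Put $w=\mathbb E\min\{u,(d-n)^+\}\le u$. By the central limit theorem, $w\ge c_0\sqrt\lambda$ for an absolute $c_0>0$. Also,
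$$\mathbb E(\lambda-u-d)^+\le\frac{\lambda}{4u}\le\frac w4.$$
Write $\mathbb E_t$ for expectation given the history before period $t$. We claim that
$$\mathbb E_t[Y_t-Y_{t-1}]\ge w\,\mathbf 1\{Y_{t-1}\le u\}-\frac w4-3e^{\ell/4}\,\mathbb E_tL_t. \tag{20}$$
Consider day $t$ at the start of the period.

- *It is empty.* The number booked beyond day $t$ cannot fall, and it rises by at least $(d_t-n)^+-L_t$. This gives (20).
- *It equals $j\mathbf e_i$ with $j\ge1$ and $i-j>\lambda-3u$.* Then $L_t\ge u$ whenever $d_t\le\lambda-4u$. By (19), the right side of (20) is at most $-2u$, so (20) holds.
- *It is any other schedule.* At most $\lambda-3u+L_t$ new patients join day $t$. Hence $Y_t\ge2u-(\lambda-u-d_t)^+-L_t$, which gives (20).

For $\gamma$ near one, $\langle Y_t-Y_{t-1}\rangle\le2u(1-\gamma)\le w/8$. Averaging (20) shows that either $\langle\mathbf 1\{Y_{t-1}>u\}\rangle\ge1/2$ or $\langle L_t\rangle\ge we^{-\ell/4}/24$. In both cases,
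$$(1-\gamma)V\ge c_a\lambda+c_a\langle Y_{t-1}\rangle+H\langle L_t\rangle\ge c_a(\lambda+u/2).$$
Thus $P\ge c_a(u-\sqrt\lambda)/2$. □

**Proof of Proposition 1.** Slots start at times $0,\dots,7$, the day ends at time $8$, and all costs are multiples of $1/2$. The function $f$ is multimodular (Zacharias and Yunes 2020).

A gap $x\in\mathbb Z_+$ between consecutive appointments causes a wait of at least $(2-x)/2$. A last appointment at time $\tau$ causes overtime of at least $(\tau-6)/2$. Adding these bounds gives $g(j)\ge j-4$. The only schedule of four patients with zero cost has appointment times $\{0,2,4,6\}$. The schedule $\{0,1,3,4,6\}$ costs $1$, so $g(5)=1$.

Adding any fifth patient to $\{0,2,4,6\}$ costs at least $3/2$. An occupied slot causes a wait of $3/2$. Times $1$, $3$, and $5$ each cause waits of $1/2$ and $1$. Time $7$ causes a wait of $1/2$ and overtime of $1$.

Consider any template. If $\mathbf s_4$ is the schedule $\{0,2,4,6\}$, then $f(\mathbf s_j)\ge\frac32(j-4)$ for all $j$, because the increments of $f$ are nondecreasing. Otherwise $f(\mathbf s_4)\ge1/2$, and $f(\mathbf s_j)\ge\frac12(j-3)$ for all $j$. In both cases,
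$$f(\mathbf s_j)\ge\tfrac34+a(j-\lambda)\quad\text{for all }j,\text{ with a constant }a\le\tfrac32.$$
Let $\bar b=\langle|\mathbf x_t|\rangle\le\lambda$. By (2),
$$(1-\gamma)V(\mu)\ge\tfrac34+(\rho-a)(\lambda-\bar b)\ge\tfrac34.$$

Now consider the wait-list policy that serves five patients if $z>J+4$ and $\min\{z,4\}$ otherwise. For fixed $J$, its mean length is bounded uniformly in time by Kingman's bound. The argument for (12) applies with $4$, $1/2$, and $J$ in place of $b^-$, $\delta$, and $K$. It shows that the long-run mean shortfall $(4-z)^+$ tends to zero as $J\to\infty$.

At most $9/2$ patients are served per day on average. The long-run frequency of five-patient days, which is the average intraday cost, is therefore at most $1/2+o(1)$ as $J\to\infty$. Letting $\gamma\uparrow1$, then $c_a\downarrow0$, and then $J\to\infty$ bounds the limit superior of $(1-\gamma)V^w$ by $1/2$. Theorem 1 transfers this bound to REPLAY, because $c_a\ell\to0$. □

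## References

Bernstein A, Disser Y, Groß M (2017) General bounds for incremental maximization. arXiv:1705.10253.

Berry R, Gallager R (2002) Communication over fading channels with delay constraints. *IEEE Trans. Inform. Theory* 48(5):1135–1149.

Bienkowski M, Blikstad J, Byrka J, Costa M, Disser Y, Lutz A (2026) Incremental submodular maximization: Better than greedy. arXiv:2606.28558.

Erdogan S, Denton B (2013) Dynamic appointment scheduling of a stochastic server with uncertain demand. *INFORMS J. Comput.* 25(1):116–132.

Gerchak Y, Gupta D, Henig M (1996) Reservation planning for elective surgery under uncertain demand for emergency surgery. *Management Sci.* 42(3):321–334.

Gupta D, Denton B (2008) Appointment scheduling in health care: Challenges and opportunities. *IIE Trans.* 40(9):800–819.

Hesaraki A, Dellaert N, de Kok T (2022) Online scheduling using a fixed template: The case of outpatient chemotherapy drug administration. *Health Care Management Sci.*, https://doi.org/10.1007/s10729-022-09616-1.

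Huang L, Neely M (2011) Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Automatic Control* 56(4):842–857.

Huang L, Moeller S, Neely M, Krishnamachari B (2013) LIFO-backpressure achieves near-optimal utility-delay tradeoff. *IEEE/ACM Trans. Networking* 21(3):831–844.

Huh W, Liu N, Truong V (2013) Multiresource allocation scheduling in dynamic environments. *Manufacturing Service Oper. Management* 15(2):280–291.

Kaandorp G, Koole G (2007) Optimal outpatient appointment scheduling. *Health Care Management Sci.* 10(3):217–229.

Kingman J (1962) Some inequalities for the queue GI/G/1. *Biometrika* 49(3–4):315–324.

Neely M (2007) Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Inform. Theory* 53(9):3095–3113.

Parekh A, Gallager R (1993) A generalized processor sharing approach to flow control in integrated services networks: The single-node case. *IEEE/ACM Trans. Networking* 1(3):344–357.

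Patrick J, Puterman M, Queyranne M (2008) Dynamic multipriority patient scheduling for a diagnostic resource. *Oper. Res.* 56(6):1507–1525.

Sauré A, Begen M, Patrick J (2020) Dynamic multi-priority, multi-class patient scheduling with stochastic service times. *Eur. J. Oper. Res.* 280(1):254–265.

Truong V (2015) Optimal advance scheduling. *Management Sci.* 61(7):1584–1597.

Vineeth BS, Mukherji U (2013) On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue. arXiv:1311.0486.

Zacharias C, Yunes T (2020) Multimodularity in the stochastic appointment scheduling problem with discrete arrival epochs. *Management Sci.* 66(2):744–763.

Zacharias C, Liu N, Begen M (2022) Dynamic interday and intraday scheduling. *Oper. Res.*, https://doi.org/10.1287/opre.2022.2342.
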